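# Counting Rational Answer Sets: Rules of Bounded Length Reach Sperner's Bound up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The rational answer set semantics of Shen and Eiter replaces the minimal model property by minimality among well-supported models. We measure the effect of this change on finite propositional simple disjunctive programs. Under any semantics with the minimal model property, a program with $N$ atoms and rules of length at most $t$ is known to have at most $\alpha_t^N$ answer sets, where $\alpha_t<2$.

First, we show that no such bound holds for the rational semantics once $t$ reaches a large absolute constant. The maximum number of rational answer sets is then $\Theta(2^N/\sqrt N)$, the order of Sperner's bound for arbitrary antichains. It is attained by polynomial-size programs that are negation-free except for one constraint $\bot\leftarrow\neg z$.

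Second, we express the choice of exactly $\lfloor n/2\rfloor$ out of $n$ atoms by a polynomial-size program with $O(\log n)$ additional atoms. Under the minimal model property, a simple disjunctive program with the same atoms and answer sets needs $\Omega(2^n/\sqrt n)$ rules. This gap is the largest possible up to a polynomial factor. The constructions are probabilistic, and no result uses a complexity assumption.

## 1 Introduction

In answer set programming (ASP), a program stands for a family of sets of atoms. How concisely a family can be described depends on the semantics. We study this dependence for finite propositional *simple disjunctive programs*, whose rules have the form

$$p_1\mid\cdots\mid p_a\ \leftarrow\ q_1\wedge\cdots\wedge q_b\wedge\neg q'_1\wedge\cdots\wedge\neg q'_c. \tag{1}$$

A rule with $a=0$ is a *constraint*, and its head is written $\bot$. The *length* of the rule is $a+b+c$. A *$t$-program* has rules of length at most $t$. Grounding a fixed program over any finite data yields $t$-programs for a fixed $t$.

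The GL-semantics (Gelfond & Lifschitz, 1991) has three familiar properties.

1. **The minimal model property (MM):** answer sets are minimal classical models.
2. **Constraint monotonicity (CM):** adding a constraint creates no answer set.
3. **Foundedness (FN):** answer sets have no nonempty unfounded subset (Leone, Rullo, & Scarcello, 1997).

Shen and Eiter (2025) argue that none of the three should be compulsory. In their *rational semantics*, an answer set is a minimal element among the well-supported models. They show by small examples that such a set can violate MM, CM and FN. We ask how far these examples can be pushed.

Rational answer sets still form an antichain. By Sperner's theorem (1928), a program with $N$ atoms therefore has at most $\binom N{\lfloor N/2\rfloor}=\Theta(2^N/\sqrt N)$ of them. For $t$-programs, MM gives an exponentially stronger bound: there are at most $\alpha_t^N$ minimal models, with $\alpha_t<2$ for every $t$ (Lonc & Truszczyński, 2006). This raises two questions.

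> **Question 1:** How many rational answer sets can a $t$-program with $N$ atoms have?

> **Question 2:** How much must a program grow if its rational answer sets are to be obtained under a semantics with MM?

**Our approach.** To approach Sperner's bound, we build a program that checks that at least half of its atoms are true. An atom that is true in every answer set roughly halves the bound, so we can afford only a constant number of such helpers. The counted atoms must themselves serve as workspace.

Their truth values are not ours to set, so we store information in *whether a true atom has been derived yet*. A false atom can never be derived. Thus half of the workspace is defective, in a pattern that changes from one answer set to the next. We build a memory that tolerates these defects and has constant overhead. It uses the fact that a head selection function takes only one atom from each rule.

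**Goal and main contributions.** We answer Question 1 up to a constant factor for all sufficiently large $t$, and Question 2 up to a polynomial factor.

(1) There is a constant $t_0$ such that, for every $t\ge t_0$, the maximum number of rational answer sets of a $t$-program with $N$ atoms is $\Theta(2^N/\sqrt N)$ (Theorem 1 and Corollary 1). The constant given by the proof is very large.

(2) The same programs violate MM, CM and FN on a large scale. Adding the constraint $\bot\leftarrow\neg z$ raises the number of answer sets from one to $\Theta(2^N/\sqrt N)$. The resulting program has a single minimal model, and in each answer set all atoms but one form an unfounded set (Corollary 2).

(3) For $k=\lfloor n/2\rfloor$, the choice construct $k\{a_1,\dots,a_n\}k$ can be expressed under the rational semantics in polynomial size with $O(\log n)$ additional atoms (Theorem 2). Under MM, the same answer sets over the same atoms need $\binom n{k-1}$ rules of form (1). A polynomial-size program under MM needs $\Omega(n/\log n)$ auxiliary atoms (Theorem 3).

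**Organisation.** Section 2 fixes notation. Section 3 gives an example and states the main theorem. Section 4 develops the memory, and Section 5 builds the program from it. Section 6 treats choice constructs. Sections 7 and 8 discuss related work and open questions. The proofs are in Appendix A.

## 2 Preliminaries

A *program* is a finite list of rules of form (1). A rule is identified by its position in the list. We write $H(r)$ for the set of head atoms of $r$, and $B^+(r)$ for the set of its positive body atoms. Logarithms have base 2.

For such programs, the definitions of Shen and Eiter (2025, Sections 5.3 and 6.1) take the following form.

**Definition 1 (Rational answer sets).** Let $I$ be a classical model of $\Pi$. A *head selection function* assigns an atom $sel(r)\in H(r)\cap I$ to each rule $r$ whose body is true in $I$. The model $I$ is *well-supported* if, for some such function, it is the least set closed under the rules $sel(r)\leftarrow B^+(r)$. A *rational answer set* is a well-supported model with no well-supported model as a proper subset.

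We work with an equivalent step-by-step description.

**Definition 2 (Derivations).** A *derivation in $I$* is a sequence $(r_1,p_1),\dots,(r_s,p_s)$ of pairwise distinct rules and pairwise distinct atoms of $I$ such that, for all $j$,

$$p_j\in H(r_j),\qquad I\text{ satisfies the body of }r_j,\qquad B^+(r_j)\subseteq\{p_1,\dots,p_{j-1}\}.$$

A conjunction of atoms is *present at time $\tau$* if all its atoms are among $p_1,\dots,p_\tau$.

**Lemma 1.** *A model $I$ is well-supported iff some derivation in $I$ lists all atoms of $I$.*

This is in essence the correspondence with justified models shown by Aguado, Cabalar, Muñiz, Pérez, and Vidal (2025).

A set $U\subseteq I$ is *unfounded* if every rule with a head atom in $U$ has a body false in $I$, a positive body atom in $U$, or a head atom in $I\setminus U$. If $J\subsetneq I$ is a model, then $I\setminus J$ is unfounded. Hence FN implies MM, and every limitation we prove for MM also applies to FN.

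Our constructions contain a fact $e$. We abbreviate the rule $e\mid p_1\mid\cdots\mid p_a\leftarrow F$ by

$$\langle p_1,\dots,p_a\rangle\leftarrow F$$

and call it *optional*. Every interpretation containing $e$ satisfies it. A derivation may use it to obtain one of the $p_j$, or may leave it unused.

## 3 An Example and the Main Theorem

Well-supportedness can compare cardinalities, because different atoms need different rules.

**Example 1.** Let $|A|=2k$ and $Z=\{z_1,\dots,z_k\}$. Consider the program

$$e,\qquad \langle a\rangle\ \ (a\in A),\qquad \langle z_1,\dots,z_k\rangle\leftarrow a\ \ (a\in A),\qquad \bot\leftarrow\neg z_j\ \ (1\le j\le k).$$

Its models are the sets $X\cup Z\cup\{e\}$ with $X\subseteq A$. Each $z_j$ uses up the rule of one atom of $X$, so such a model is well-supported iff $|X|\ge k$. The rational answer sets are those with $|X|=k$.

The example has long rules, and a third of its $N$ atoms are true in every answer set. It reaches only about $2^{2N/3}$ answer sets. The main theorem removes both weaknesses.

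**Theorem 1.** *There is a constant $t_0$ such that for every $\eta>0$ there is a constant $c$ with the following property. Let $A$ be a set of $n\ge c$ atoms and $k=\lfloor n/2\rfloor$. Then there are a set $E$ of $c$ further atoms and a $t_0$-program $\Pi=\Pi^+\cup\{\bot\leftarrow\neg z\}$ over $A\cup E$ such that:*

1. *$\Pi^+$ has $n^{O(1)}$ rules and contains no negation and no constraint;*
2. *every well-supported model of $\Pi$ has the form $X\cup E$ with $X\subseteq A$ and $|X|\ge k$;*
3. *$X\cup E$ is a rational answer set for at least $(1-\eta)\binom nk$ of the $k$-element sets $X\subseteq A$.*

Taking $\eta=1/2$ and comparing with Sperner's bound answers Question 1.

**Corollary 1.** *For every $t\ge t_0$, the maximum number of rational answer sets of a $t$-program with $N$ atoms is $\Theta(2^N/\sqrt N)$.*

The form of the program also gives the following.

**Corollary 2.** *The program of Theorem 1 can be chosen so that $E$ is its only minimal model, $\{e\}$ is the only rational answer set of $\Pi^+$, and $I\setminus\{e\}$ is unfounded for every rational answer set $I$ of $\Pi$.*

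## 4 Storing Information in the Order of a Derivation

Let $W$ be a set of atoms available to a derivation. In this section $W$ is random and contains each atom independently with probability $1/2$. Our devices also carry random labels, independent of $W$. Different devices have disjoint atoms and independent labels. All constants in $O(\cdot)$ are absolute.

### 4.1 Registers

**Definition 3 (Selectors and registers).** A *selector* of depth $h$ is a complete 16-ary tree of depth $h$ whose non-root nodes are distinct atoms. For each inner node $v$ with children $v_1,\dots,v_{16}$, it has the *selector rule*

$$\langle v_1,\dots,v_{16}\rangle\leftarrow v,$$

with the body omitted when $v$ is the root. A leaf is *live* if all $h$ atoms on its path belong to $W$.

Let $V$ be a finite set and $1\le K\le|V|$. A *register over $V$ of range $K$* consists of two selectors of depth $h$, where $h$ is least with $64^h\ge48K$. A *pair* is a conjunction $x\wedge y$ of a leaf of the first selector and a leaf of the second. It is live if both leaves are. Each pair is labelled with an independent, uniformly random element of $V$.

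A derivation can obtain any one live pair by following its two paths.

**Lemma 2.** *A register over $V$ of range $K$ has $O(K^{2/3})$ atoms and the following properties.*

1. *A derivation that obtains atoms of the register only from its selector rules makes at most one of its pairs present.*
2. *If $T\subseteq V$ and $|T|\ge|V|/K$, then with probability at least $2/3$ some live pair has its label in $T$.*

### 4.2 Banks

A bank is meant to hold $D$ items from $V$ that are not known in advance. Many small registers take most of the items, and a few large ones take the rest. The exponent $2/3$ in Lemma 2 makes the total cost a geometric series.

**Definition 4 (Cells and banks).** A *cell* is a register with one further atom $f$, its *flag*. If a pair $x\wedge y$ of the cell has label $\alpha$, then $x\wedge y\wedge f$ is a *location* of $\alpha$. The location is live if the pair is live and $f\in W$.

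Let $D$ and $R$ be positive integers with $D\le|V|$. A *$(V,D,R)$-bank* has, for each $j=0,\dots,\lfloor\log D\rfloor$, exactly $6(2^j+R)$ cells over $V$ of range $|V|/2^j$. It *can store* $T\subseteq V$ if the elements of $T$ have live locations in pairwise distinct cells.

**Lemma 3.** *A $(V,D,R)$-bank has $O(|V|^{2/3}(D^{1/3}+R))$ atoms. It can store a given $T\subseteq V$ with $|T|\le D$ with probability at least $1-2\exp(-R/4)$.*

### 4.3 Panels

Two parts of a derivation will have to agree on a number. One register enforces agreement but fails too often, so we take a majority.

**Definition 5 (Panels).** For positive integers $M$ and $R$, an *$(M,R)$-panel* is a list of $R$ registers over $\{0,\dots,M\}$ of range $M+1$. It *can show* $u$ if more than $R/2$ of them have a live pair labelled $u$.

**Lemma 4.** *An $(M,R)$-panel has $O(RM^{2/3})$ atoms. It can show a given $u\in\{0,\dots,M\}$ with probability at least $1-\exp(-R/18)$.*

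## 5 A Program That Counts Its Own True Atoms

We split $A$ into blocks of geometrically decreasing size. Phase $i$ counts the true atoms of block $B_i$, using $B_{i+1}$ as workspace. When the phase ends, $B_{i+1}$ is *released*: all its true atoms become derivable, so that the next phase can count them.

Releasing a block destroys the information stored in it. The number of true atoms still needed is therefore passed on in a panel that lies one block further ahead.

The construction has two integer parameters. The first, $w\ge14$, will be an absolute constant. The second, $m\ge5$, will depend on $\eta$. We assume $n\ge m$.

### 5.1 Blocks

Let $L\ge1$ be the number of integers $i\ge0$ with $\lfloor n/2^i\rfloor\ge m$. Put

$$M_i=\lfloor n/2^i\rfloor,\quad R_i=\lceil M_i^{1/10}\rceil\quad(0\le i<L),\qquad M_L=0.$$

Partition $A$ into blocks $B_0,\dots,B_{L-1}$ with $|B_i|=M_i-M_{i+1}$. Let $B_L$ consist of $m$ new atoms, and let $E=B_L\cup\{e,z\}$. Then

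$$|B_{i+1}|\ge M_i/5\qquad(0\le i<L). \tag{2}$$

Indeed, for $i+1<L$ we have $|B_{i+1}|\ge M_{i+1}/2\ge(M_i-1)/4$. For $i+1=L$ we have $M_i<2m$.

For $0<g<L$, let $P_g$ be an $(M_g,R_g)$-panel. It will show how many true atoms are needed in $B_g\cup\dots\cup B_{L-1}$.

Order each block $B_i$ with $i<L$. Its *segments of level $l$* are obtained by cutting it into consecutive pieces of $w2^l$ atoms, the last possibly shorter. We use the levels from $0$ up to the first level at which $B_i$ is a single segment. A segment of level $l>0$ has one or two *parts*, which are segments of level $l-1$. Segments of different levels count as different objects.

### 5.2 Claims and inference steps

We first describe the computation by *claims*. These are labels, not atoms of the program. Phase $i$, for $0\le i<L$, has the following claims:

- $count(S,j)$, for each segment $S$ of $B_i$ and $0\le j\le|S|$;
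- $need_i(g,u)$, for $g\in\{i,i+1\}$ and $0\le u\le M_g$;
- $vote_i(g,u,j,b)$, for $g\in\{i,i+1\}$ with $0<g<L$, $0\le u\le M_g$ and $1\le b\le j\le R_g$;
- $done_i$.

We write $[g,j,u]$ for the test that register $j$ of $P_g$ holds $u$. The *inference steps* are all instances of the following schemes whose claims exist:

$$
\begin{array}{lll}
\text{(C1)}& count(S,|Y|)\Leftarrow\bigwedge_{a\in Y}a & S\text{ of level }0,\ Y\subseteq S\\[2pt]
\text{(C2)}& count(S,j+j')\Leftarrow count(S',j)\wedge count(S'',j') & S',S''\text{ the parts of }S\\[2pt]
\text{(C3)}& vote_i(g,u,j,1)\Leftarrow[g,j,u]&\\[2pt]
\text{(C4)}& vote_i(g,u,j,b+1)\Leftarrow vote_i(g,u,j',b)\wedge[g,j,u] & j'<j\\[2pt]
\text{(C5)}& need_i(g,u)\Leftarrow vote_i(g,u,j,b) & b>R_g/2\\[2pt]
\text{(C6)}& need_0(0,k)\ \text{ and }\ need_{L-1}(L,0) & \text{no premises}\\[2pt]
\text{(C7)}& done_i\Leftarrow done_{i-1}\wedge need_i(i,u)\wedge need_i(i+1,u')\wedge count(B_i,u-u').&
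\end{array}
$$

If $S$ has one part, the second premise of (C2) and the term $j'$ are dropped. For $i=0$, the first premise of (C7) is dropped.

Let $V_{i,l}$ be the set of count claims of phase $i$ at level $l$, and let $D_{i,l}$ be the number of segments at that level. Let $V_{i,*}$ be the set of all other claims of the phase. The *banks of phase $i$* are one $(V_{i,l},D_{i,l},R_i)$-bank for each level $l$, and one $(V_{i,*},2R_i+3,R_i)$-bank.

**Lemma 5.** *There are absolute constants $w$ and $m_0$ such that, for $m\ge m_0$, the banks of phase $i$ and the panel $P_i$ (if $i>0$) together have at most $M_i/5$ atoms.*

Fix this $w$ and let $m\ge m_0$. By (2), we can take the atoms of the banks of phase $i$ and of $P_i$ to be distinct atoms of $B_{i+1}$.

### 5.3 The rules

The program $\Pi$ has one copy of each of the following rules.

**(a) Basic rules.** The fact $e$, the constraint $\bot\leftarrow\neg z$, and $p\leftarrow z$ for each $p\in B_L$.

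**(b) Selector rules** of all banks and panels.

**(c) Write rules.** For each inference step $\alpha\Leftarrow\beta_1\wedge\dots\wedge\beta_s$ and each location $x\wedge y\wedge f$ of $\alpha$, all rules

$$\langle f\rangle\leftarrow x\wedge y\wedge\hat\beta_1\wedge\dots\wedge\hat\beta_s,$$

where $\hat\beta_j$ is any *realization* of $\beta_j$. An atom is realized by itself, and a claim by any of its locations. A test $[g,j,u]$ is realized by any pair labelled $u$ in register $j$ of $P_g$.

**(d) Release rules.** These are

- $\langle a\rangle$, for $a\in B_0$;
- $\langle a\rangle\leftarrow\lambda$, for $0\le i<L-1$, $a\in B_{i+1}$ and each location $\lambda$ of $done_i$;
- $\langle z\rangle\leftarrow\lambda$, for each location $\lambda$ of $done_{L-1}$.

Selector rules have length at most 18, and write rules at most $4+\max\{w,12\}$. So $\Pi$ is a $t_0$-program for $t_0=w+4$. All rules outside (a) are optional. Hence the models of $\Pi$ over $A\cup E$ are exactly the sets $X\cup E$ with $X\subseteq A$.

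### 5.4 Correctness

The program never overestimates the number of true atoms, whatever the labels are.

**Lemma 6.** *For every choice of labels and every $X\subseteq A$, if a derivation in $X\cup E$ contains $z$, then $|X|\ge k$.*

For suitable labels, it counts most $k$-element sets successfully.

**Lemma 7.** *For every $\eta>0$ there is $m\ge m_0$ such that, for all $n\ge m$, some choice of labels makes $X\cup E$ well-supported for at least $(1-\eta)\binom nk$ of the $k$-element sets $X\subseteq A$.*

Theorem 1 follows from these two lemmas.

## 6 Expressing Choice Constructs With and Without Minimal Models

Shen and Eiter (2025, Section 7) add choice constructs to their language, and note that these can describe families that are not antichains. When the two bounds of a construct are equal, its answer sets do form an antichain, so ordinary rules can describe them. We consider the cost of doing so for $k\{a_1,\dots,a_n\}k$, where $A=\{a_1,\dots,a_n\}$, $n\ge2$ and $k=\lfloor n/2\rfloor$.

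### 6.1 Under the rational semantics

A few more atoms remove the error $\eta$ from Theorem 1.

**Theorem 2.** *Let $n$ be sufficiently large and $1\le d\le\lceil\log n\rceil$. There are a set $E'$ of $O(dn^{1/d})$ further atoms and a $(t_0+d)$-program over $A\cup E'$ with $n^{O(1)}$ rules whose rational answer sets are exactly the sets $X\cup E'$ with $X\subseteq A$ and $|X|=k$.*

For $d=2$, the rules have bounded length and $|E'|=O(\sqrt n)$. For $d=\lceil\log n\rceil$, both the rule length and $|E'|$ are $O(\log n)$.

### 6.2 Lower bounds

**Theorem 3.** *Consider any semantics with MM. Let $\Pi$ be a $t$-program with $s$ rules over $A\cup E'$, where $E'$ is disjoint from $A$.*

1. *If the answer sets of $\Pi$ are exactly the sets $X\cup E'$ with $X\subseteq A$ and $|X|=k$, then $s\ge\binom n{k-1}$.*
2. *If every $k$-element subset of $A$ is the restriction to $A$ of an answer set, then*
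$$|E'|\ \ge\ \frac{k}{\min\{t,\ \lceil\log(s+1)\rceil+2\}}-\log(n+1)-1.$$

Part 2 lets the auxiliary atoms vary freely. Even then, bounded rule length requires $\Omega(n)$ of them, and polynomial size requires $\Omega(n/\log n)$. Part 1 and Theorem 2 together answer Question 2.

**Corollary 3.** *For infinitely many $N$, there is a program with $N$ atoms and size $N^{O(1)}$ such that any program over the same atoms that has its rational answer sets as the answer sets under a semantics with MM has at least $2^N/N^{O(1)}$ rules. There are also polynomial-size $(t_0+2)$-programs for which the lower bound is $2^{N-O(\sqrt N)}$.*

The first bound is optimal up to a polynomial factor. Every antichain over $N$ atoms is the family of GL answer sets of a normal program with at most $N2^N$ rules (Cholewiński & Truszczyński, 1999, Theorem 2.4).

Finally, the further atoms in Theorem 2 cannot all be removed.

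**Theorem 4.** *A program over $A$ whose rational answer sets are exactly the $k$-element subsets of $A$ has at least $\binom nk/(n-k+1)$ rules.*

## 7 Related Work

### 7.1 The number of answer sets

Cholewiński and Truszczyński (1999) began the extremal study of answer sets, with bounds in terms of the number of rules and the program size. They also noted Sperner's bound.

The closest work is that of Lonc and Truszczyński (2006), who count in terms of atoms and rule length. Besides the upper bound $\alpha_t^N$, they give $t$-programs with $\binom{2t-1}{t}^{N/(2t-1)}$ GL answer sets. GL answer sets are rational (Shen & Eiter, 2025), so this lower bound carries over to the rational semantics. Its base is below 2 for every fixed $t$. We know of no earlier extremal result specific to the rational semantics.

### 7.2 Non-minimal disjunction and succinctness

Head selection functions come from the determining inference semantics (Shen & Eiter, 2019). The requirement that different atoms use different rules is explicit in the justified models of Cabalar and Muñiz (2024). That a fact $e$ together with $e\mid p$ makes $p$ optional can be seen in Example 2 of Aguado et al. (2025), which is adapted from Shen and Eiter (2019).

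Our comparison of program sizes follows the criterion of Gogic, Kautz, Papadimitriou, and Selman (1995). In that framework, Lifschitz and Razborov (2006) conditionally separate normal programs from propositional formulas. Y. Shen and Zhao (2014) show that parity needs exponential-size canonical programs without new atoms. Corollary 3 keeps the syntax fixed and changes only the semantics.

### 7.3 Techniques

Releasing atoms after a test is a form of saturation (Eiter & Gottlob, 1995). Shen and Eiter (2025) use it to prove that checking well-supportedness is NP-hard.

Working in memory that already holds other data is the theme of catalytic computation (Buhrman, Cleve, Koucký, Loff, & Speelman, 2014). Storage with known defects was studied by Kuznetsov and Tsybakov (1974). The mixture of small and large cells in a bank resembles the degree distribution of LT codes (Luby, 2002), and panels use majority quorums (Thomas, 1979). We use no theorem from these works.

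The covering step in Theorem 2 is a standard argument in the style of Adleman (1978). Part 2 of Theorem 3 applies the satisfiability coding lemma (Paturi, Pudlák, & Zane, 1999) and the clause shortening of Schuler (2005).

## 8 Conclusion

For rules of bounded length, the minimal model property keeps the number of answer sets exponentially below Sperner's bound. Minimality among well-supported models does not. From some constant rule length on, it allows a constant fraction of that bound, and one constraint suffices to produce all these answer sets. Restoring the minimal model property over the same atoms can cost almost as much as listing them.

Two questions remain. The first is the least rule length at which Corollary 1 holds; our proof says nothing about small lengths such as 3 or 4. The second is the least number of additional atoms with which $k\{a_1,\dots,a_n\}k$ has an exact polynomial-size representation under the rational semantics. It lies between 1 and $O(\log n)$.

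## Appendix A. Proofs of Theorems and Lemmas

### Proof of Lemma 1

($\Rightarrow$) Fix a witnessing selection function. List the atoms of $I$ in an order in which the closure produces them, each with a rule that produces it. Different atoms get different rules, since each rule has one selected atom.

($\Leftarrow$) Select $p_j$ from $r_j$. From every other rule with a true body, select any true head atom; one exists because $I$ is a model. The closure contains every $p_j$ by induction. It lies within $I$ because only atoms of $I$ are selected. ∎

### Proof of Lemma 2

By the minimality of $h$, we have $64^h<3072K$. The register has at most $3\cdot16^h=3(64^h)^{2/3}=O(K^{2/3})$ atoms.

(1) In each selector, at most one atom of each depth is derived. At depth 1 this holds because the root rule is used at most once. An atom of depth $j+1$ can come only from the rule of the single derived atom of depth $j$, and that rule is also used at most once.

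(2) Let $Z$ be the number of live leaves of one selector. Then $\mathbb E Z=16^h2^{-h}=8^h$. If the paths of two leaves share exactly $j$ atoms, their indicators of being live have covariance $4^{-h}(2^j-1)$. There are at most $16^h16^{h-j}$ such ordered pairs of leaves. Hence

$$\operatorname{Var}Z\le64^h\sum_{j\ge1}(8^{-j}-16^{-j})=\tfrac8{105}\,64^h.$$

Chebyshev's inequality gives $\Pr[Z<8^h/4]\le\frac{16}9\cdot\frac8{105}<0.136$.

If both selectors have at least $8^h/4$ live leaves, there are at least $64^h/16\ge3K$ live pairs. All their labels miss $T$ with probability at most $(1-1/K)^{3K}\le\exp(-3)<0.05$. The total failure probability is less than $2\cdot0.136+0.05<1/3$. ∎

### Proof of Lemma 3

By Lemma 2, the number of atoms is

$$O\Big(\sum_{j=0}^{\lfloor\log D\rfloor}(2^j+R)(|V|/2^j)^{2/3}\Big)=O\big(|V|^{2/3}(D^{1/3}+R)\big).$$

Examine the cells one at a time, in groups of decreasing $j$. Whenever a cell has a live location of an unplaced element of $T$, place one such element there. We aim to have fewer than $2^j$ unplaced elements after group $j$. For $j=0$, this means that $T$ is stored.

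Suppose fewer than $2^{j+1}$ elements are unplaced before group $j$. This holds for the first group. Call a cell of the group a *success* if it places an element, or if fewer than $2^j$ elements are unplaced when it is examined.

Each cell is independent of those examined before it. By Lemma 2(2), applied to the unplaced elements, and by independence of the flag, it is a success with conditional probability at least $\frac23\cdot\frac12=\frac13$. The number of successes therefore stochastically dominates a binomial variable of mean $\mu=2(2^j+R)$.

The aim is met if there are at least $2^j$ successes. Since $2^j\le\mu/2$, Chernoff's bound shows that it is missed with probability at most $\exp(-\mu/8)$. Summing over the groups gives at most

$$\exp(-R/4)\sum_{j\ge0}\exp(-2^j/4)<2\exp(-R/4).\qquad∎$$

### Proof of Lemma 4

The size bound follows from Lemma 2. By Lemma 2(2) with $T=\{u\}$, each register independently has a live pair labelled $u$ with probability at least $2/3$. By Hoeffding's inequality, the probability that at most $R/2$ do is at most $\exp(-2R(1/6)^2)=\exp(-R/18)$. ∎

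### Proof of Lemma 5

Write $M=M_i$ and $R=R_i$. There are at most $\log M+1$ levels, and

$$D_{i,l}\le\frac{M}{w2^l}+1,\qquad|V_{i,l}|=|B_i|+D_{i,l}\le2M.$$

By Lemma 3, the banks for count claims have

$$O\Big(\sum_lM^{2/3}\big((M/(w2^l))^{1/3}+R\big)\Big)=O(M/w^{1/3})+O(M^{2/3}R\log M)$$

atoms in total.

Next, $M+1\le|V_{i,*}|=O(MR^2)$. For large $m_0$ we thus have $2R+3\le|V_{i,*}|$, as Definition 4 requires. The remaining bank has $O(M^{2/3}R^{7/3})=O(M^{9/10})$ atoms. The panel has $O(RM^{2/3})$ atoms.

The total is at most $CM/w^{1/3}+CM^{9/10}$ for an absolute constant $C$. Choose $w$ so that the first term is at most $M/10$. Choose $m_0$ so that the second is at most $M/10$ for all $M\ge m_0$. ∎

### Proof of Lemma 6

Fix the derivation. Let $\tau_i$ be the first time at which some location of $done_i$ is present, or $\infty$ if there is none. The atom $z$ can come only from a release rule. So $\tau_{L-1}$ is finite, and $z$ is derived after time $\tau_{L-1}$.

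*Step 1: block $B_{i+1}$ is intact through time $\tau_i$.* A release rule for an atom of $B_{i+1}$ can be used only after $\tau_i$. A rule $p\leftarrow z$ can be used only after $\tau_{L-1}$. Hence, up to and including time $\tau_i$, selector atoms in $B_{i+1}$ come only from their selector rules, and flags in $B_{i+1}$ come only from write rules. By Lemma 2(1), each register in $B_{i+1}$ has at most one present pair during this period.

*Step 2: a present claim has been inferred.* Suppose a location $x\wedge y\wedge f$ of a claim $\alpha$ of phase $i$ is present at a finite time $\tau\le\tau_i$. By Step 1, $f$ was obtained from a write rule. That rule was built from a location $x'\wedge y'\wedge f$ in the same cell, and $x'\wedge y'$ is in its body. Both pairs are present at time $\tau$, so they are equal.

The write rule therefore comes from an inference step with conclusion $\alpha$. Each premise of this step has a realization that is present strictly before $\tau$.

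*Step 3: the phases end in order.* If $i>0$ and $\tau_i$ is finite, Step 2 applied to $done_i$ gives $\tau_{i-1}<\tau_i$. Thus

$$\tau_0<\tau_1<\dots<\tau_{L-1}<\infty.$$

*Step 4: present claims are true.* For $0<g<L$, say that a register of $P_g$ *holds* $u$ if a pair labelled $u$ is present at time $\tau_g$. Since $P_g$ lies in $B_{g+1}$, each register holds at most one value. Let $u_g$ be the value held by more than half of the registers, if there is one. Put $u_0=k$ and $u_L=0$.

We show that every claim of phase $i$ with a location present by time $\tau_i$ is true in the following sense:

- for $count(S,j)$, we have $|X\cap S|\ge j$;
- for $vote_i(g,u,j,b)$, at least $b$ of the first $j$ registers of $P_g$ hold $u$;
- for $need_i(g,u)$, the value $u_g$ is defined and equals $u$.

We use induction on time, together with Step 2. For (C1), the atoms of $Y$ have been derived, so they belong to $X$. For (C2), the parts of $S$ are disjoint. For (C3) and (C4), we have $g\ge i$ and hence $\tau_g\ge\tau_i$. So a test $[g,j,u]$ realized by time $\tau_i$ shows that register $j$ holds $u$. The cases (C5) and (C6) follow from the definition of $u_g$.

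*Step 5: summation.* Apply Steps 2 and 4 to $done_i$ at time $\tau_i$. By (C7), both $u_i$ and $u_{i+1}$ are defined, and $|X\cap B_i|\ge u_i-u_{i+1}$. Summing over $0\le i<L$ gives $|X|\ge u_0-u_L=k$. ∎

### Proof of Lemma 7

Choose the labels at random. Independently, let $W$ be a uniformly random subset of $A\cup B_L$, and put $X=W\cap A$. Liveness refers to $W$, which is a subset of $X\cup E$. Define

$$u_g=k-|X\cap(B_0\cup\dots\cup B_{g-1})|\qquad(0\le g\le L).$$

If $|X|=k$, then $0\le u_g\le M_g$ for all $g$.

Whenever $u_i$ and $u_{i+1}$ lie in these ranges, define the *required claims* of phase $i$ to be:

- $count(S,|X\cap S|)$ for every segment $S$ of $B_i$;
- $need_i(i,u_i)$, $need_i(i+1,u_{i+1})$ and $done_i$;
- $vote_i(g,u_g,j_b,b)$ for $g\in\{i,i+1\}$ with $0<g<L$ and all $b$, where $j_1<j_2<\cdots$ are the registers of $P_g$ that have a live pair labelled $u_g$.

Exactly $D_{i,l}$ required claims lie in $V_{i,l}$, and at most $2R_i+3$ lie in $V_{i,*}$.

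Call the outcome *good* if $|X|=k$, every panel $P_g$ can show $u_g$, and every bank can store its required claims.

*A good outcome makes $X\cup E$ well-supported.* Choose live locations in distinct cells for all required claims. In each register of each $P_g$ that has a live pair labelled $u_g$, choose one such pair. Build a derivation as follows.

1. Derive $e$, the selector paths of all chosen pairs and locations, and the atoms of $X\cap B_0$.
2. For $i=0,\dots,L-1$, derive the flags of the chosen locations of phase $i$. Take count claims by increasing level, then vote claims by increasing $b$, then need claims, and finally $done_i$. If $i<L-1$, continue with the remaining atoms of $X\cap B_{i+1}$, using release rules.
3. Derive $z$, and then the remaining atoms of $B_L$.

In item 2, all of $X\cap B_i$ is present when phase $i$ starts. Each required claim is the conclusion of an inference step whose premises are already realized. For (C5), this holds because the panel can show $u_g$. For (C7), it holds because $u_i-u_{i+1}=|X\cap B_i|$. So the necessary write rules can be applied.

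No rule is used twice. Each selector is traversed along at most one path, and every other rule has at most one head atom besides $e$. By Lemma 1, $X\cup E$ is well-supported.

*Most outcomes with $|X|=k$ are good.* Let $F_i$ be the event that $u_i$ and $u_{i+1}$ lie in their ranges and one of the following holds:

- $i+1<L$ and $P_{i+1}$ cannot show $u_{i+1}$;
- some bank of phase $i$ cannot store its required claims.

If $|X|=k$ and the outcome is not good, then some $F_i$ occurs.

Condition on $W\cap(B_0\cup\dots\cup B_i)$. This fixes $u_i$, $u_{i+1}$ and the required count claims. The panel $P_{i+1}$ lies in $B_{i+2}$ and is independent of this information, so Lemma 4 applies to it.

Condition further on the labels of the panels $P_i$ and $P_{i+1}$, where they exist, and on which of their atoms lie in $W$. This fixes all required claims of phase $i$. The banks of phase $i$ lie in $B_{i+1}$ and are disjoint from $P_i$. They are still independent of everything conditioned on, so Lemma 3 applies to each of them.

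There are at most $\log M_i+2$ such banks, and $R_{i+1}\ge(M_i/3)^{1/10}$ when $i+1<L$. Hence, given $W\cap(B_0\cup\dots\cup B_i)$, the probability of $F_i$ is at most $\delta(M_i)$, where

$$\delta(M)=\exp\big(-(M/3)^{1/10}/18\big)+2(\log M+2)\exp\big(-M^{1/10}/4\big).$$

It is zero unless $0\le u_{i+1}\le M_{i+1}$.

We use the standard estimates

$$\frac1{2\sqrt s}\le2^{-s}\binom s{\lfloor s/2\rfloor}\le\frac1{\sqrt s}\qquad(s\ge1).$$

The variable $k-u_{i+1}$ is binomial with at least $n/2$ fair trials. So it takes each value with probability at most $\sqrt{2/n}$, and

$$\Pr[F_i]\le(M_i+1)\sqrt{2/n}\;\delta(M_i).$$

Also $\Pr[|X|=k]\ge1/(2\sqrt n)$. The numbers $M_0,\dots,M_{L-1}$ are distinct integers, each at least $m$. Therefore

$$\Pr\big[\text{not good}\ \big|\ |X|=k\big]\le3\sum_{M\ge m}(M+1)\,\delta(M).$$

The series converges and does not depend on $n$. Choose $m$ so that the right-hand side is at most $\eta$.

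Given $|X|=k$, the set $X$ is a uniformly random $k$-element set, independent of the labels. By averaging, some choice of labels makes $X\cup E$ well-supported for at least a fraction $1-\eta$ of these sets. ∎

### Proof of Theorem 1 and Corollary 2

Take $m$ and the labels from Lemma 7, and put $c=m+2$. The program has at most $2n$ atoms, bounded rule length and no repeated rule. So it has $n^{O(1)}$ rules. Its only constraint is $\bot\leftarrow\neg z$, and no other rule uses negation.

Part 2 follows from the description of the models in Section 5.3 and from Lemmas 1 and 6. By part 2, a well-supported model $X\cup E$ with $|X|=k$ is minimal among the well-supported models. So Lemma 7 gives part 3.

For Corollary 2, the models of $\Pi$ are the supersets of $E$, so $E$ is the only minimal one. The set $\{e\}$ is a well-supported model of $\Pi^+$ and is contained in every model of $\Pi^+$.

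Finally, let $I$ be a rational answer set of $\Pi$ and $U=I\setminus\{e\}$. A rule with a head atom in $U$ is either optional or of the form $p\leftarrow z$. In the first case it has the head atom $e\in I\setminus U$. In the second it has the positive body atom $z\in U$. Thus $U$ is unfounded. ∎

### Proof of Theorem 2

Let $\Pi$ be the program of Section 5 for $\eta=1/2$. Let $\mathcal G$ be the family of $k$-element sets $X$ for which $X\cup E$ is well-supported.

For a uniformly random permutation $\pi$ of $A$, a fixed $k$-element set lies in $\pi(\mathcal G)$ with probability at least $1/2$. It is thus missed by $n$ independent permutations with probability at most $2^{-n}$. Since $\binom nk<2^n$, there are $\pi_1,\dots,\pi_n$ such that every $k$-element set lies in some $\pi_j(\mathcal G)$.

Put $q=\lceil n^{1/d}\rceil$. A *switch* has new atoms $v_1,v'_1,\dots,v_q,v'_q$ and the rules

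$$\langle v_1,v'_1\rangle,\qquad\langle v_{b+1},v'_{b+1}\rangle\leftarrow v'_b\quad(1\le b<q).$$

With these rules a derivation can obtain any one of $v_1,\dots,v_q$, but no two. Take $d$ disjoint switches. Give each $\pi_j$ its own *guard*, a conjunction of one unprimed atom from each switch. This is possible because $q^d\ge n$.

The new program consists of:

- the basic rules (a);
- the switch rules, and $p\leftarrow z$ for every switch atom $p$;
- for each $j$, a copy of the rules (b)–(d), with $A$ renamed by $\pi_j$ and the guard of $\pi_j$ added to every body.

Let $E'$ be $E$ together with the $2dq$ switch atoms. The bounds on $|E'|$, on the rule length and on the number of rules hold by construction. The models are the sets $X\cup E'$ with $X\subseteq A$.

Suppose $X\cup E'$ is well-supported, and cut a derivation of it just after $z$. In this prefix, switch atoms come only from switch rules. So at most one guard is present, and all guarded rules used belong to one copy. Delete the switch steps and the guards, and undo the renaming. The result is a derivation for $\Pi$ in $\pi_j^{-1}(X)\cup E$ that contains $z$. Lemma 6 gives $|X|\ge k$.

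Conversely, let $|X|=k$ and choose $j$ with $X\in\pi_j(\mathcal G)$. Derive the guard of $\pi_j$. Then derive $X\cup E$ using copy $j$ and the basic rules. Finally derive the remaining switch atoms from $z$. Thus $X\cup E'$ is well-supported.

Every larger subset of $A$ contains a $k$-element set. So the minimal well-supported models are exactly those with $|X|=k$. ∎

### Proof of Theorem 3

Read each rule as a clause, and let $\varphi$ be the resulting CNF.

(1) Let $J\subseteq A$ have $k-1$ elements. The set $J\cup E'$ is a proper subset of an answer set. By MM it falsifies some clause $C_J$, and no atom of $J$ occurs positively in $C_J$.

For each $a\in A\setminus J$, the set $J\cup\{a\}\cup E'$ is a model, so $a$ occurs positively in $C_J$. The positive atoms of $C_J$ in $A$ are therefore exactly those of $A\setminus J$. Different sets $J$ give different clauses, whence $s\ge\binom n{k-1}$.

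(2) Let $N=n+|E'|$. Call a variable *critical* for a model if flipping it gives a non-model. Every true atom of a minimal model is critical. So $\varphi$ has at least $\binom nk\ge2^n/(n+1)$ models with at least $k$ critical variables.

We use the following result of Paturi, Pudlák, and Zane (1999): *a CNF on $N$ variables with at most $\omega$ literals per clause has at most $2^{N-j/\omega}$ models with at least $j$ critical variables.* For $j\le0$ the bound is trivial. With $\omega=t$, the number of our models is at most $2^{N-k/t}$.

Now put $\omega=\lceil\log(s+1)\rceil+2$. Remove tautologies and repeated literals from $\varphi$, and build a binary tree of formulas. If the current formula has a clause with more than $\omega$ literals, let $C$ consist of its first $\omega$ literals. In the left child, replace the clause by $C$. In the right child, set all literals of $C$ to false and simplify.

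Each model of $\varphi$ follows one path, going left exactly when it satisfies $C$. It satisfies the formula at the leaf it reaches. Its critical variables that are still unassigned remain critical there, because every model of the leaf formula extends by the assigned values to a model of $\varphi$.

A path has at most $s$ left steps, since each one removes a long clause. Padding paths with left steps shows that at most $\binom{s+j}j\le(s+1)^j$ leaves have $j$ right steps. Such a leaf has $N-j\omega$ unassigned variables, and each of our models that reaches it keeps at least $k-j\omega$ critical ones. The number of our models is therefore at most

$$\sum_{j\ge0}(s+1)^j\,2^{N-j\omega-(k-j\omega)/\omega}=2^{N-k/\omega}\sum_{j\ge0}\big((s+1)2^{1-\omega}\big)^j\le2^{N-k/\omega+1}.$$

Comparing each of the two upper bounds with $2^n/(n+1)$ gives the stated inequality. ∎

### Proof of Theorem 4

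Let $X$ be a $k$-element set, and let $a$ be the last atom of a derivation that lists $X$. The earlier steps form a derivation in $J=X\setminus\{a\}$ that lists $J$, since negative literals true in $X$ are true in $J$. If $J$ were a model, it would be well-supported, contrary to the minimality of $X$.

So every $k$-element set contains a $(k-1)$-element non-model. Each such non-model lies in $n-k+1$ sets of size $k$. Hence there are at least $\binom nk/(n-k+1)$ of them.

All $k$-element sets are models. As in the proof of Theorem 3(1), different non-models of size $k-1$ therefore falsify different rules. ∎
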